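# A sharp NP-hardness threshold for sector overload in the air traffic cell transmission model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Cao and Sun argued that the linear relaxation of the Large-Capacity Cell Transmission Model of air traffic has an integral optimum whenever it is feasible. This fails already for two aircraft, and we determine how much extra sector capacity restores efficient optimization. If no sector contains more than $m$ path segments, a standard rounding gives an integer schedule that costs no more than the relaxation and exceeds each capacity by at most $m-1$. We prove that no polynomial-time algorithm can lower this allowance, unless P = NP. For all fixed $m\ge2$, $C\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the minimum total delay of $n$ aircraft within a factor $n^{1-\varepsilon}$, even if every capacity may be exceeded by $m-2$. This holds when there are only $m$ paths and all en route sectors are convex, with the same constant capacity $C$. It also holds for one path through non-convex sectors. If each path ends in a sector with time-varying capacity, the same bound holds for total travel time, and there the exponent is best possible.

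*Keywords:* Air traffic flow management; Cell transmission model; Capacity violation; Hardness of approximation

## 1. Introduction

Controlled airspace is divided into sectors, and controller workload limits the number of aircraft that each sector may contain. Traffic flow management meets these limits by holding flights on the ground or en route.

Bertsimas and Stock Patterson (1998) formulated this task flight by flight and proved it NP-hard. Sun and Bayen (2008) introduced the Large-Capacity Cell Transmission Model, or CTM(L), which aggregates all flights on the same path, and Sun et al. (2011) solved its linear relaxation by dual decomposition. The resulting holding decisions can be fractional. Wei et al. (2013) claimed that the constraint matrix is totally unimodular, so that an optimal integer schedule could always be found by linear programming.

Related scheduling problems have strong lower bounds. Kellerer et al. (1999) showed that the total flow time of $n$ jobs on one machine is NP-hard to approximate within $n^{1/2-\varepsilon}$. Di Ianni (1998) and Busch et al. (2006) proved inapproximability results for packet scheduling with restricted buffers. Chuzhoy and Naor (2006) proved lower bounds on the number of machines that an efficient algorithm needs. These constructions use a growing number of job types or routes, whereas the premise of the CTM(L) is that many flights share a path.

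The result closest in form to ours is due to Brandts et al. (2021, Theorem 1.2). Given constraints that each list $m$ events "variable = value", it is NP-hard to distinguish whether some assignment makes at most one event true in every constraint, or every assignment makes all $m$ true in some constraint. This does not transfer directly to air traffic. Aircraft on a path are interchangeable, they can change their timing between sectors, and a constant capacity cannot single out a moment in time.

The claim of Wei et al. is incorrect (Section 3.1), so we ask how much of it can be recovered by exceeding the capacities. Let $m$ be the largest number of path segments in a sector. A standard rounding attains the optimal cost with $m-1$ extra aircraft per sector. Our contribution is the matching lower bound for every fixed $m\ge 2$: with $m-2$ extra aircraft, even a factor $n^{1-\varepsilon}$ in total delay is NP-hard. It holds with $m$ paths in total and any prescribed constant capacity. With one time-varying sector per path, it extends to total travel time. Unless P = NP, therefore, no stronger formulation, decomposition or rounding rule lowers the worst-case allowance $m-1$ in polynomial time. We know of no earlier exact threshold of this kind for the model.

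Section 2 recalls the model, and Section 3 treats the relaxation and its rounding. Section 4 proves the lower bound for constant capacities. Section 5 covers total travel time and the integrality gap, and Section 6 concludes.

## 2. The CTM(L) and its integer program

### 2.1. Network and dynamics

Time runs over $t=0,\dots,T-1$. Path $i$ has cells $0,\dots,N_i-1$, and $f^i(t)$ aircraft are released into its cell 0 at time $t$. Cell $k$ contains $x_k^i(t)$ aircraft, of which $u_k^i(t)$ are held. Omitting the path index, the dynamics are

$$
\begin{aligned}
x_0(t+1)&=f(t+1)+u_0(t),\\
x_k(t+1)&=x_{k-1}(t)-u_{k-1}(t)+u_k(t)\qquad(k\ge1),\\
0&\le u_k(t)\le x_k(t).
\end{aligned}\tag{1}
$$

The state at time 0 is prescribed. In our constructions it is empty, apart from aircraft released at time 0. The controls at time $T-1$ have no effect, and we set them to zero.

Each cell belongs to one sector, and sector $s$ imposes

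$$
\sum_{(i,k)\in s}x_k^i(t)\le v_s(t).\tag{2}
$$

All data are nonnegative integers. The cells and time steps are listed explicitly in the input, and $n$ denotes the number of aircraft.

A *segment* of $s$ is a maximal run of consecutive cells of one path inside $s$. We write $m_s$ for the number of segments of $s$. If no path re-enters $s$, this is the number of paths that cross it.

### 2.2. Cost, delay and overload

A *schedule* is a solution of (1). Its *total travel time* is $J=\sum_{i,k,t}x_k^i(t)$. Its *total delay* is $J-J_0$, where $J_0$ is the total travel time without holding. It has *overload at most $\Delta$* if it satisfies (2) with $v_s(t)+\Delta$ in place of $v_s(t)$.

The integer program minimizes $J$ over integer schedules with no overload. The *relaxation* drops integrality. An algorithm that is allowed an overload is always compared with the optimum without overload.

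An integer schedule decomposes into trajectories of individual aircraft. An aircraft in cell $k$ at time $t$ has *phase* $t-k$. The phase starts at the release time, is unchanged when the aircraft advances, and increases by one with each hold. An aircraft released at time $p\le T-N_i$ and held $h$ times contributes

$$
\min\{h,\;T-p-N_i\}\tag{3}
$$

to the total delay.

## 3. The relaxation and its rounding

### 3.1. Failure of total unimodularity

Take $T=8$ and two paths of six cells, and release one aircraft on each at time 0. Three sectors have capacity one, and all other cells are unrestricted.

| Sector | Cell of path 1 | Cell of path 2 |
|---|---|---|
| $s_1$ | 1 | 1 |
| $s_2$ | 3 | 2 |
| $s_3$ | 4 | 5 |

Holding half of each aircraft for one step in cell 0 is feasible and has total delay 1. In an integer schedule, one aircraft must be held at time 0 because of $s_1$. Suppose there is no other hold. If the held aircraft is on path 2, both aircraft are in $s_2$ at time 3. If it is on path 1, both are in $s_3$ at time 5. Every feasible integer schedule therefore has delay at least 2.

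This contradicts Theorem 2 of Wei et al. (2013). Their Lemma 1 asserts that adding one row to another preserves total unimodularity, but doing so twice to an identity matrix creates an entry 2.

### 3.2. Overload $m-1$ is sufficient

The next theorem applies the common-threshold rounding of systematic sampling (Madow, 1949; see also Bertsimas et al., 1999).

**Theorem 1.** *If the relaxation is feasible, one can find in polynomial time an integer schedule whose total travel time is at most the optimum of the relaxation, and which has at most $v_s(t)+m_s-1$ aircraft in each sector $s$ at each time $t$.*

**Proof.** Take an optimal solution of the relaxation. On a path with $N$ cells, let $W_0(t)$ count all aircraft introduced up to time $t$, including the initial ones. Put $W_k(t)=W_0(t)-\sum_{l<k}x_l(t)$ for $1\le k\le N$. Then

$$
x_k(t)=W_k(t)-W_{k+1}(t),\qquad u_k(t)=W_k(t)-W_{k+1}(t+1),
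$$

the second identity holding for $t<T-1$. System (1) is equivalent to

$$
W_{k+1}(t)\le W_{k+1}(t+1)\le W_k(t),\tag{4}
$$

with prescribed integer values of $W_0(\cdot)$ and $W_k(0)$.

For $\theta\in[0,1)$, replace every $W$ by $\lfloor W+\theta\rfloor$. This map is monotone and fixes integers, so it yields an integer schedule. The count in a segment is a difference of two values of $W$ and grows by less than one. The count in sector $s$ is thus an integer smaller than $v_s(t)+m_s$.

For uniform $\theta$ we have $\mathbb E\lfloor W+\theta\rfloor=W$, so the expected cost is unchanged. Each rounded value changes at most once as $\theta$ increases. We can therefore list all the roundings and keep the cheapest. □

## 4. Hardness with overload $m-2$ and constant capacities

Call an instance an *$(m,C)$-corridor* if each departure cell is a sector of its own with the non-binding capacity $n$, every other sector has constant capacity $C$, and it is of one of two types:

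- *Convex type:* there are $m$ paths, each with at most one cell in any sector.
- *Single-path type:* there is one path, with at most $m$ cells in any sector.

In both types $m_s\le m$, so Theorem 1 attains at most the optimal delay with overload $m-1$.

**Theorem 2.** *Fix integers $m\ge2$ and $C\ge1$, a number $\varepsilon\in(0,1)$, and either type. Given an $(m,C)$-corridor of that type and a positive integer $D$, it is NP-hard to distinguish between the following cases.*

*(Yes) Some integer schedule has no overload and total delay at most $D$.*

*(No) Every integer schedule with overload at most $m-2$ has total delay greater than $n^{1-\varepsilon}D$.*

*This holds with all numbers written in unary.*

In particular, unless P = NP, no polynomial-time algorithm with overload $m-2$ can always match the optimal total travel time.

### 4.1. A labelling problem invariant under translation

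A sector with constant capacity constrains only the differences between phases. We therefore reduce from a problem whose constraints involve only differences.

**Lemma 1.** *For each $m\ge2$ there is an integer $K\ge m$ for which the following problem is NP-hard. The input consists of a finite set $Y=Y_1\sqcup\dots\sqcup Y_m$, a nonempty set $E\subseteq Y_1\times\dots\times Y_m$, and sets $S^e_{ij}\subseteq\mathbb Z_K$ for $e\in E$ and $i<j$. The task is to distinguish between the following cases.*

*(Yes) Some $a:Y\to\mathbb Z_K$ satisfies $a(e_i)-a(e_j)\in S^e_{ij}$ for all $e\in E$ and all $i<j$.*

*(No) For every $a:Y\to\mathbb Z_K$ there is an $e\in E$ with $a(e_i)-a(e_j)\notin S^e_{ij}$ for all $i<j$.*

The proof is in Appendix A.

### 4.2. Construction of the airspace

Take an instance of Lemma 1 with $Y=\{1,\dots,V\}$. Put $C'=C+m-2$. Let $r$ be a positive multiple of $4C'$, to be chosen later.

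*Blocks.* Give each $y\in Y$ the block of times

$$
I_y=\{\beta_y,\dots,\beta_y+rK-1\},\qquad \beta_y=2rK(2Vy^2+y).
$$

The blocks are disjoint and increase with $y$. They lie in $\{1,\dots,H-1\}$, where $H=\beta_V+rK$. Their spacing is a Sidon-set construction in the manner of Erdős and Turán (1941).

**Lemma 2.** *Let $p\in I_y$, $q\in I_z$, $p'\in I_{y'}$ and $q'\in I_{z'}$, with $y\ne z$. If $p-q=p'-q'$, then $y=y'$ and $z=z'$.*

**Proof.** The numbers $\beta_y-\beta_z$ and $\beta_{y'}-\beta_{z'}$ are multiples of $2rK$ and differ by at most $2(rK-1)$. They are therefore equal, which gives

$$
2V(y^2-z^2)+(y-z)=2V(y'^2-z'^2)+(y'-z').
$$

Both $y-z$ and $y'-z'$ lie strictly between $-V$ and $V$, and they are congruent modulo $2V$. Hence $y-z=y'-z'\ne0$. It follows that $y+z=y'+z'$, which proves the claim. □

*Demand.* Put $b_1=C-1$ and $b_2=\dots=b_m=0$. For each $y\in Y_i$, release on path $i$:

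- $b_i$ *background* aircraft at every time in $I_y$;
- one *marked* aircraft at each of the $r$ multiples of $K$ in $I_y$.

We call these the aircraft of block $y$. The total number of aircraft satisfies $r\le n\le rKCV$.

*Sectors.* A *probe* is a tuple $(q_1,\dots,q_m)\in I_{e_1}\times\dots\times I_{e_m}$, for some $e\in E$, such that

$$
(q_i-q_j)\bmod K\notin S^e_{ij}\qquad\text{for all }i<j.\tag{5}
$$

Let $P\le H^m$ be the number of probes. Write out the list of all probes $R=nH$ times in succession, and call each copy a *round*. Every path has $N=(PR+1)H$ cells.

For $g=1,\dots,PR$, let $(q_1,\dots,q_m)$ be the $g$th entry of the repeated list. *Probe sector $g$* consists of cell $gH-q_i$ of path $i$, for $i=1,\dots,m$. These cell numbers lie strictly between $(g-1)H$ and $gH$, so the probe sectors are disjoint. Every remaining cell is a sector by itself. The capacities are those of an $(m,C)$-corridor.

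By the definition of phase,

$$
\text{an aircraft on path }i\text{ is in probe sector }g\text{ at time }gH+\tau
\iff\text{its phase is then }q_i+\tau.\tag{6}
$$

The horizon will exceed $N$. At each time $gH$, all aircraft have been released and none has left.

This instance has convex type. All paths meet the probe sectors in the same order, so they can be drawn in parallel lanes. Each probe sector is then a rectangle across all lanes, and every other sector is a rectangle within one lane.

For the single-path type, identify the $m$ paths cell by cell. Probe sector $g$ then contains, at time $gH+\tau$, exactly the aircraft whose phase is one of $q_1+\tau,\dots,q_m+\tau$. All arguments below apply to both types.

### 4.3. From a labelling to a schedule

**Lemma 3.** *In the Yes case of Lemma 1, there is an integer schedule with no overload in which background aircraft are never held, and each marked aircraft is held fewer than $K$ times. The phase of every aircraft stays in its own block.*

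**Proof.** Represent the labels by $0,\dots,K-1$. Hold each marked aircraft of block $y$ for $a(y)$ steps in cell 0, and make no other holds. After departure, each phase in $I_y$, for $y\in Y_i$, carries $b_i$ background aircraft. It also carries one marked aircraft if it is congruent to $a(y)$ modulo $K$, and none otherwise. Phases outside the blocks are empty. Thus no cell other than cell 0 ever contains more than $C$ aircraft.

Consider probe sector $g$ at time $gH+\tau$, and let its probe $(q_1,\dots,q_m)$ come from $e\in E$. If at most one of the numbers $q_i+\tau$ lies in a block, the sector contains at most $C$ aircraft.

Otherwise, Lemma 2 shows that each $q_i+\tau$ that lies in a block lies in $I_{e_i}$. The sector then contains at most $\sum_i b_i=C-1$ background aircraft. Two marked aircraft, at positions $i<j$, would give

$$
q_i-q_j\equiv a(e_i)-a(e_j)\pmod K.
$$

The right side belongs to $S^e_{ij}$, contrary to (5). The sector again contains at most $C$ aircraft. □

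### 4.4. From a schedule to a labelling

An arbitrary schedule may hold aircraft between probe sectors, and it need not distinguish marked from background aircraft. The repeated rounds deal with the first difficulty, and counting deals with the second.

**Lemma 4.** *In the No case of Lemma 1, consider an integer schedule with overload at most $m-2$. Let $\mathcal A$ be a set of aircraft that together are held fewer than $R$ times. Then there are an index $i$, an element $y\in Y_i$ and a time $t^*\in[H,N)$ at which each phase in $I_y$ is occupied by at most $b_i$ aircraft of block $y$ that belong to $\mathcal A$.*

**Proof.** Associate with round $h$ the time interval $[((h-1)P+1)H,\;hPH]$. These $R$ intervals are disjoint, so in one of them no aircraft of $\mathcal A$ is held. The phases of these aircraft are constant on that interval. Let $t^*$ be its first time.

Suppose the conclusion fails at $t^*$. Then for every $i$ and every $y\in Y_i$, some phase $p_y\in I_y$ is occupied throughout the interval by at least $b_i+1$ aircraft of block $y$. Define $a(y)=p_y\bmod K$.

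By the No condition, there is an $e\in E$ for which $(p_{e_1},\dots,p_{e_m})$ satisfies (5). This tuple is a probe, so it occurs as some entry $g$ of the chosen round. By (6), probe sector $g$ contains at least

$$
\sum_{i=1}^m(b_i+1)=C+m-1
$$

aircraft at time $gH$. This contradicts the overload bound. □

### 4.5. Proof of Theorem 2

Set $T=H+N+r^2$ and $D=rKV$. There are $rV$ marked aircraft, so Lemma 3 settles the Yes case.

In the No case, suppose an integer schedule has overload at most $m-2$ and total delay at most $r^2/2$. Every release time $p$ satisfies $T-p-N>r^2$. By (3), the total number of holds is therefore at most $r^2/2<R$. Apply Lemma 4 to the set of all aircraft, obtaining $i$, $y$ and $t^*$.

Fix $h\in\{1,\dots,r\}$. During the first $hK$ times of $I_y$, exactly $hKb_i+h$ aircraft are released. Their phases are at least $\beta_y$, and at time $t^*$ at most $hKb_i$ of them have phase below $\beta_y+hK$. Hence at least $h$ holds raise a phase from $\beta_y+hK-1$ to $\beta_y+hK$.

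Different values of $h$ count different holds. There are thus at least $r(r+1)/2>r^2/2$ holds, a contradiction. In the No case the delay consequently exceeds

$$
\frac{r^2}{2}=\frac{r}{2KV}\,D.\tag{7}
$$

Finally, choose $r=4C'\,\big(24C'(KCV)^2\big)^{\lceil1/\varepsilon\rceil}$. Then

$$
n^{1-\varepsilon}\le KCV\,r^{1-\varepsilon}\le\frac{r}{24C'KCV}\le\frac r{2KV}.\tag{8}
$$

Since $m$, $C$, $\varepsilon$ and $K$ are constants, the numbers $r,n,H,P,R,N,T$ are all polynomial in $V$. The instance can be built in polynomial time. □

The No case uses only the capacities of the probe sectors. The theorem therefore remains true if the algorithm may overload all other sectors without limit.

## 5. Total travel time and the integrality gap

The paths above are long, so a large delay ratio need not give a large travel time ratio. One more sector per path removes this difference. An *extended $(m,C)$-corridor* is an $(m,C)$-corridor in which each path is followed by a terminal sector of its own. This sector has any number of cells, and a time-varying capacity that is always at least $C$. Time-varying capacities are part of the formulation of Wei et al. (2013).

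**Theorem 3.** *Fix $m\ge2$, $C\ge1$, $\varepsilon\in(0,1)$ and either type. Given an extended $(m,C)$-corridor of that type and a positive integer $J^*$, it is NP-hard to distinguish between the following cases.*

*(Yes) Some integer schedule has no overload and total travel time at most $J^*$.*

*(No) Every integer schedule with overload at most $m-2$ has total travel time greater than $n^{1-\varepsilon}J^*$.*

**Proof.** Append to each path of Section 4.2 a terminal sector with cells $N,\dots,2N-1$. Give the aircraft of block $y$ the due time

$$
d_y=\beta_y+rK+2N-1.
$$

An aircraft has left the system before time $d_y$ exactly when it finishes with phase below $\beta_y+rK$. At time $t$, let the capacity of a terminal sector be $C$ plus the number of aircraft on its path whose due time exceeds $t$. Put

$$
\rho=\frac r{4C'},\qquad T=d_V+\rho N+1,\qquad J^*=3nN.
$$

In the schedule of Lemma 3, every aircraft leaves before its due time, so the terminal capacities hold. Each aircraft spends at most $2N+K\le3N$ steps in the system. This settles the Yes case.

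In the No case, take an integer schedule with overload at most $m-2$. Call an aircraft *late* if it is still in the system at time $d_V$, and let $\mathcal A$ consist of all other aircraft. Members of $\mathcal A$ finish with phase below $H$, so together they are held fewer than $nH=R$ times. Let $y\in Y_i$ and $t^*$ be given by Lemma 4, and consider the path that carries block $y$.

We first show that this path has many late aircraft. Block $y$ has $rKb_i+r$ aircraft. At least $r$ of them are late or have phase at least $\beta_y+rK$ at time $t^*$. Let $n'$ be the number of aircraft of later blocks on the same path. These have phase at least $\beta_y+rK$ from their release.

Take any of these $r+n'$ aircraft that is not late. It has not left before time $d_y$. Its phase is below $H\le N$, so its cell at time $d_y$ is at least $d_y-H\ge N$. It is therefore in the terminal sector. That sector contains at most $C'+n'$ aircraft at time $d_y$, so the path has at least $r-C'$ late aircraft.

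Late aircraft leave slowly. From time $d_V$ on, the terminal sector contains at most $C'$ aircraft. Crossing it takes at least $N$ steps, so an aircraft whose last step lies in $[d_V+jN,\;d_V+(j+1)N)$ is in that sector at time $d_V+jN$. Hence at most $\rho C'=r/4$ aircraft have their last step in $[d_V,\;d_V+\rho N)$.

Since $C'\le r/4$, at least $r/2$ aircraft are present throughout $[d_V,\;d_V+\rho N]$. It follows that

$$
J>\frac{r\rho N}{2}=\frac{r^2}{24C'n}\,J^*\ge\frac{r}{24C'KCV}\,J^*.\tag{9}
$$

With $r$ as in Section 4.5, inequality (8) completes the proof. □

The same construction determines the order of the integrality gap, with no complexity assumption.

**Corollary 1.** *Fix $m\ge2$, $C\ge1$ and either type, and let $\mathrm{LP}$ denote the optimal total travel time of the relaxation.*

*(a) In every extended $(m,C)$-corridor with an empty initial state, an integer schedule with no overload and $J\le n\cdot\mathrm{LP}$ can be found in polynomial time.*

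*(b) There are a constant $c>0$ and such corridors with arbitrarily large $n$ in which every integer schedule with overload at most $m-2$ has $J\ge c\,n\cdot\mathrm{LP}$.*

**Proof.** (a) Leave in cell 0 every aircraft that cannot finish within the horizon even without holding. This does not change its cost. Fly the others one at a time, starting a waiting aircraft whenever the previous one has finished. All capacities are at least one, so this is feasible. Each aircraft spends at most $J_0\le\mathrm{LP}$ steps in the system.

(b) Fix one No instance of Lemma 1, such as the one that Appendix A produces from the complete graph on four vertices. Let $r$ grow. For each $h=0,\dots,K-1$, hold a fraction $1/K$ of every marked aircraft for $h$ steps in cell 0.

As in Lemma 3, each probe sector contains at most $C-1$ background aircraft. It contains at most $m/K\le1$ marked aircraft. The one-cell capacities hold in the same way, and the terminal capacities hold because all phases stay in their own blocks. Thus $\mathrm{LP}\le J^*$. Since $V$ is fixed and $r\ge n/(KCV)$, inequality (9) proves the claim. □

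## 6. Conclusion

When sectors contain at most $m$ path segments, an overload of $m-1$ lets a polynomial-time algorithm match the optimum of the CTM(L). For each fixed $m\ge2$, no smaller overload does so unless P = NP, even with only $m$ paths and any constant en route capacity. On extended corridors, removing the last unit of overload raises the best efficient guarantee for total travel time from $1$ to $n^{1-o(1)}$ unless P = NP. It raises the worst-case ratio to the relaxation from $1$ to $\Theta(n)$ unconditionally.

These are worst-case results. The number of sectors grows polynomially, with a degree that depends on $m$ and $\varepsilon$, so they do not predict the overload on actual traffic. We leave open the threshold for a bounded number of sectors, and whether Theorem 3 holds when all capacities are constant.

## Appendix A. Proof of Lemma 1

We use two published results.

- **Gap colouring** (Petrank, 1994). There is a $\delta>0$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic. We may assume $\delta\le1/6$.
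- **Parallel repetition** (Raz, 1998). Suppose a two-player one-round game, with three possible answers per player, has value at most $1-\delta/2$. Then its $\kappa$-fold parallel repetition has value at most $\gamma^\kappa$, where $\gamma<1$ depends only on $\delta$.

The idea of making all pairs of players agree in one case, and no pair agree in the other, comes from the multi-prover system of Feige (1998). We add an encoding that makes the tests depend only on differences in a cyclic group.

*The basic game.* Given a graph, choose a uniformly random edge with a random orientation $(w,w')$. Ask the two players the questions $(w,w')$ or $(w',w')$, each with probability $1/2$. They answer in $\mathbb Z_3$. They win if their answers are equal exactly when their questions are equal.

Let the players use colourings $\chi_1$ and $\chi_2$. If $\chi_1(w)=\chi_1(w')$, then either $\chi_1(w)=\chi_2(w')$ or $\chi_1(w')\ne\chi_2(w')$, so they lose on one of the two question pairs. For a graph of the second kind, the value is therefore at most $1-\delta/2$. Fix $\kappa$ with $\gamma^\kappa<1/m^2$.

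*The instance.* Put $\eta=\kappa\binom m2$, $B=8\eta$ and $K=B^\eta\ge m$. Partition the positions $0,\dots,\eta-1$ into sets $\Lambda_{ij}$ of size $\kappa$, one for each pair $i<j$. Let $Y_i$ consist of all maps that assign a vertex to each position belonging to a pair that contains $i$. We regard the sets $Y_i$ as disjoint.

Draw a random tuple $e$ as follows. Independently for each $i<j$ and each $l\in\Lambda_{ij}$, let $(e_i(l),e_j(l))$ be a question pair of the basic game. Let $E$ be the support of this distribution.

Let $S^e_{ij}$ consist of the residues $\sum_l\sigma_lB^l\bmod K$, where $\sigma\in\{-2,\dots,2\}^\eta$ satisfies

$$
\sigma_l=0\iff e_i(l)=e_j(l)\qquad\text{for every }l\in\Lambda_{ij}.\tag{10}
$$

For fixed $m$, this instance can be built in polynomial time.

*The Yes case.* Given a proper colouring $\chi$ with colours $0,1,2$, put $a(y)=\sum_l\chi(y(l))B^l$, summing over the positions on which $y$ is defined. The digitwise differences of $a(e_i)$ and $a(e_j)$ lie in $\{-2,\dots,2\}$ and satisfy (10). Hence $a(e_i)-a(e_j)\in S^e_{ij}$.

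*The No case.* Fix any $a:Y\to\mathbb Z_K$. Choose $\omega\in\mathbb Z_K$ uniformly and independently of $e$. Let $\alpha_l(y)$ be the $l$th base-$B$ digit of $(a(y)+\omega)\bmod K$.

Fix $i<j$, and consider a tuple $e$ with $a(e_i)-a(e_j)\in S^e_{ij}$, witnessed by $\sigma$. Each digit $\alpha_l(e_j)$ is uniform. With probability at least $1-4\eta/B=1/2$ over $\omega$, all these digits lie in $\{2,\dots,B-3\}$. Adding $\sigma$ then causes no carry or borrow, so

$$
\alpha_l(e_i)=\alpha_l(e_j)+\sigma_l\qquad\text{for all }l.
$$

Since $|\sigma_l|\le2$, the two digits are congruent modulo 3 exactly when $\sigma_l=0$. By (10), the answers $\alpha_l(e_i)\bmod3$ and $\alpha_l(e_j)\bmod3$ then win all $\kappa$ games indexed by $\Lambda_{ij}$.

Once $\omega$ and the questions outside $\Lambda_{ij}$ are fixed, each player's answers depend only on that player's questions in $\Lambda_{ij}$. They form a strategy for the repeated game, and so win with probability at most $\gamma^\kappa$. Therefore

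$$
\Pr_e\big[a(e_i)-a(e_j)\in S^e_{ij}\big]\le2\gamma^\kappa.
$$

The sum over all pairs is at most $m(m-1)\gamma^\kappa<1$. Some $e\in E$ thus fails the test for every pair $i<j$. □

## References

Bertsimas, D., Stock Patterson, S., 1998. The air traffic flow management problem with enroute capacities. Operations Research 46 (3), 406–422.

Bertsimas, D., Teo, C.-P., Vohra, R., 1999. On dependent randomized rounding algorithms. Operations Research Letters 24 (3), 105–114.

Brandts, A., Wrochna, M., Živný, S., 2021. The complexity of promise SAT on non-Boolean domains. ACM Transactions on Computation Theory 13 (4). arXiv:1911.09065.

Busch, C., Magdon-Ismail, M., Mavronicolas, M., Spirakis, P., 2006. Direct routing: algorithms and complexity. Algorithmica 45 (1), 45–68.

Chuzhoy, J., Naor, J., 2006. New hardness results for congestion minimization and machine scheduling. Journal of the ACM 53 (5), 707–721.

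Di Ianni, M., 1998. Efficient delay routing. Theoretical Computer Science 196, 131–151.

Erdős, P., Turán, P., 1941. On a problem of Sidon in additive number theory, and on some related problems. Journal of the London Mathematical Society 16, 212–215.

Feige, U., 1998. A threshold of ln n for approximating set cover. Journal of the ACM 45 (4), 634–652.

Kellerer, H., Tautenhahn, T., Woeginger, G.J., 1999. Approximability and nonapproximability results for minimizing total flow time on a single machine. SIAM Journal on Computing 28 (4), 1155–1166.

Madow, W.G., 1949. On the theory of systematic sampling, II. Annals of Mathematical Statistics 20 (3), 333–354.

Petrank, E., 1994. The hardness of approximation: gap location. Computational Complexity 4 (2), 133–157.

Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27 (3), 763–803.

Sun, D., Bayen, A.M., 2008. Multicommodity Eulerian–Lagrangian large-capacity cell transmission model for en route traffic. Journal of Guidance, Control, and Dynamics 31, 616–628.

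Sun, D., Clinet, A., Bayen, A.M., 2011. A dual decomposition method for sector capacity constrained traffic flow optimization. Transportation Research Part B 45 (6), 880–902.

Wei, P., Cao, Y., Sun, D., 2013. Total unimodularity and decomposition method for large-scale air traffic cell transmission model. Transportation Research Part B 53, 1–16.
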